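# MIRLS: A Near-Optimal Newton-Type Method for Log-Sum-Exp and General Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method, natural gradient descent, and the modified Newton–Krylov method LSEMINK all minimize a convex loss of a linear model through a sequence of weighted least-squares solves. We determine, for each loss, how many solves the best deterministic choice of weights needs when the numbers of data and parameters are unrestricted. The answer is an index $\chi(\epsilon)$, defined by a variational problem for a single copy of the loss and its conjugate. Every deterministic method needs at least $\chi(\epsilon)/8-1$ solves to reach accuracy $\epsilon$, even if each solve reveals its whole Krylov sequence. Under a mild assumption, a new method, MIRLS, matches this bound up to a logarithmic factor, and up to a constant when $\chi$ grows like a power of $1/\epsilon$.

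For log-sum-exp with $m$ logits bounded by $R$, the complexity is $\Theta(\sqrt{mR/\epsilon})$, uniformly in the smoothing parameter and down to exponentially small errors. If the logits are controlled only in mean square, accelerated natural gradient descent is already essentially optimal. For the average violation of a linear matrix inequality, the complexity is independent of the matrix size.

## 1. Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n} f(x)=\sum_{k=1}^N w_k\left[g(J_kx+b_k)-c_k^\top J_kx\right].\tag{1.1}
$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $J_k\in\mathbb R^{m\times n}$, $b_k,c_k\in\mathbb R^m$, and the positive weights $w_k$ sum to one. The leading example is the log-sum-exp function with smoothing parameter $\eta\ge0$,

$$
g_\eta(z)=\eta\log\Big(1+\sum_{j=1}^m e^{z_j/\eta}\Big),\qquad g_0(z)=\max\{0,z_1,\dots,z_m\}.
$$

For $\eta=1$ it gives multinomial logistic regression with $m+1$ classes, one of which is the reference class. Small values of $\eta$ give nearly nonsmooth problems.

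Kan, Nagy, and Ruthotto [1] proposed LSEMINK for log-sum-exp minimization. It shifts the Hessian in the row space of the linear model, so its linear systems have matrices of the form

$$
\sum_{k=1}^N w_kJ_k^\top D_kJ_k,\tag{1.2}
$$

with $D_k=\nabla^2g(J_kx+b_k)+\beta I$. Newton's method has $\beta=0$, and $L^2$ natural gradient descent has $D_k=\beta I$. The experiments in [1] show that the choice of $D_k$ matters greatly, but the analysis there gives no rate. This raises two questions. What is the best choice of $D_k$, and how many systems does it require?

Fixed weights, which go back to Böhning [2], give guarantees independent of $N$, $n$, and the conditioning of the model. If $b_k=0$ and the logits of the solution are bounded by $R$, then Nesterov's acceleration [3] needs $O(R\sqrt{m/(\eta\epsilon)})$ solves. As $\eta\to0$, additional smoothing gives $\tilde O(R\sqrt m/\epsilon)$. These methods ignore local curvature.

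Hessian-based methods converge linearly by exploiting the local stability of the Hessian [4, 5, 6]. In terms of a bound on the logits, however, their guarantees depend on the size of the problem. For scalar losses such as the logistic loss, Adil, Bullins, and Sachdeva [7] use $\tilde O(N^{1/3}R)$ solves, and Ene, Nguyen, and Vladu [8] use $\tilde O(n^{1/3}R)$. Interior-point bounds [9] also grow polynomially with the size. All these analyses start from a sufficient condition, such as smoothness or a form of self-concordance. They do not identify the property of the loss that determines the complexity.

We identify that property for bounds that are independent of $N$ and $n$. It is the index

$$
\chi(\epsilon)=\sup_{V,\Lambda}\ \frac{\big\|\operatorname{Cov}(V)^{1/2}\operatorname{Cov}(\Lambda)^{1/2}\big\|_*}{\epsilon+\mathbb E\,\bar g(V)+\mathbb E\,g^*(\Lambda)-(\mathbb EV)^\top\mathbb E\Lambda}.\tag{1.3}
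$$

The supremum runs over finitely valued random vectors in $\mathbb R^m$, $\|\cdot\|_*$ is the nuclear norm, and $g^*$ is the convex conjugate. The function $\bar g\ge g$ specifies which solutions the method must compete with. If $\bar g=g$ is smooth and strongly convex with condition number $\kappa$, then $\chi\le\sqrt\kappa$. Our main theorem shows that $\chi$ governs both the upper and the lower bound, without smoothness or strong convexity. We are not aware of an earlier characterization of this kind. Some consequences are listed below.

| Loss | Competing solutions | Optimal number of solves |
|---|---|---|
| $g_\eta$ | logits bounded by $R$ | $\Theta(\sqrt{mR/\epsilon})$ if $m\eta e^{-R/(2\eta)}\le\epsilon\le R/4$ |
| $g_1$ | penalized by $\frac\beta2\lVert z\rVert_2^2$ | $\beta^{-1/2}$, up to a factor $O(\log(m+1))$ |
| mean positive part of the eigenvalues | spectral norm at most $R$ | $\Theta(\sqrt{R/\epsilon})$ for every matrix size |
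| $\lvert z\rvert^p/p$, $1<p<2$ | $\lvert z\rvert\le1$ | $\Theta(\epsilon^{1/2-1/p})$ |

The proofs use several earlier ideas. Our averaging step and smoothed duality gap follow the excessive gap technique [10, 11], but the balance between primal and dual smoothing is chosen anew for each data point in each iteration. The resulting curvature condition resembles Sherman's area convexity [12]. A square-root tradeoff between iterations and additive error appears in the maximum flow algorithm of Liu and Sidford [13], which builds on [14] and solves nonlinear subproblems. Our lower bound uses a resisting oracle in the tradition of Nemirovski and Yudin [15].

Section 2 presents the method. Section 3 states and proves the main theorem. Section 4 derives the entries of the table, and Section 5 concludes.

## 2. MIRLS

Fix a convex *benchmark* $\bar g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ with $\bar g\ge g$ and nonempty domain. Let $\bar f$ be the function (1.1) with $\bar g$ in place of $g$. We call $x$ an *$\epsilon$-solution* if

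$$
f(x)\le\inf\bar f+\epsilon .
$$

For example, let $\bar g=g$ on $[-R,R]^m$ and $\bar g=+\infty$ elsewhere. An $\epsilon$-solution is then within $\epsilon$ of every parameter vector whose logits are bounded by $R$. The choice $\bar g=g+\frac\beta2\|\cdot\|_2^2$ corresponds to the row-space proximal term in [1]. In neither case does $f$ need to have a minimizer.

We write $\|y\|_D^2=y^\top Dy$. For $v\in\operatorname{dom}\bar g$ and $\lambda\in\operatorname{dom}g^*$, the Fenchel–Young inequality gives

$$
G(v,\lambda):=\bar g(v)+g^*(\lambda)-v^\top\lambda\ge0 .
$$

A Newton-type method replaces the relation $\lambda\in\partial g(v)$ by an affine relation $\lambda=Dv+e$. Newton's method uses the tangent at the current logits. MIRLS, which stands for *minimax iteratively reweighted least squares*, uses the affine relation with the smallest worst-case misfit. Given current logits $z$, a dual estimate $p$, and a step size $\delta\in(0,1]$, define

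$$
h(D,e;v,\lambda)=\frac\delta2\|\lambda-Dv-e\|_{D^{-1}}^2-G(v,\lambda)-(1-\delta)(v-z)^\top(\lambda-p),\tag{2.1}
$$

$$
E_{\delta,z,p}(D,e)=\sup\{h(D,e;v,\lambda): v\in\operatorname{dom}\bar g,\ \lambda\in\operatorname{dom}g^*\}.
$$

Two properties of $h$ will be important. First, it is jointly convex in $D\succ0$ and $e$, because $(y,D)\mapsto y^\top D^{-1}y$ is convex. Second, the coefficient of $v^\top\lambda$ in (2.1) is $-\delta+1-(1-\delta)=0$. Hence $h$ is a function of $v$ plus a function of $\lambda$.

**Algorithm 1: MIRLS.** Choose step sizes $1=\delta_1\ge\delta_2\ge\dots>0$, and set $x=0$ and $p_k=0$. For $i=1,2,\dots$, perform the following steps with $\delta=\delta_i$ and $z_k=J_kx+b_k$.

1. For each $k$, let $(D_k,e_k)$ minimize $E_{\delta,z_k,p_k}$ over $D\succ0$ and $e\in\mathbb R^m$.
2. Find a solution $\hat x$ of
$$
\Big(\sum_k w_kJ_k^\top D_kJ_k\Big)\hat x=\sum_k w_kJ_k^\top(c_k-e_k-D_kb_k).\tag{2.2}
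$$
3. Set $\hat z_k=J_k\hat x+b_k$ and $\hat p_k=D_k\hat z_k+e_k$.
4. Replace $x$ by $(1-\delta)x+\delta\hat x$ and $p_k$ by $(1-\delta)p_k+\delta\hat p_k$. Call the new iterate $x_i$.

The system (2.2) is consistent because every $D_k$ is positive definite. Step 1 consists of independent convex problems whose size depends only on $m$, and it does not access the matrices $J_k$. For log-sum-exp, Section 4.1 gives a variant in which these problems have two variables each.

## 3. Proof of Near-Optimality

We first specify the competing methods. A method knows $g$, $\bar g$, $N$, $n$, and all $w_k,b_k,c_k$. It accesses the matrices $J_k$ through queries. A *query* consists of matrices $D_k\succeq0$ and vectors $r_k\in\mathbb R^m$, which may depend arbitrarily on earlier answers. With $A$ the matrix (1.2) and $\xi=\sum_kw_kJ_k^\top r_k$, the answer is

$$
A^l\xi\quad\text{and}\quad J_kA^l\xi\qquad(0\le l\le n,\ 1\le k\le N).
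$$

This answer determines the solution $A^+\xi$ and all conjugate gradient iterates, also for $A+\beta I$, together with their images under the $J_k$. Thus the model includes Newton–CG, natural gradient descent, and LSEMINK, started at zero, with one query per linear system. MIRLS uses one query per iteration and needs only $A^+\xi$ and the vectors $J_kA^+\xi$.

Let $K^*(\epsilon)$ be the smallest $K$ such that some deterministic method outputs an $\epsilon$-solution after at most $K$ queries on every instance of (1.1), for all $N$ and $n$.

A *test pair* $(V,\Lambda)$ consists of independent random vectors that take finitely many values in $\operatorname{dom}\bar g$ and $\operatorname{dom}g^*$, respectively. Denote their means by $v_0,\lambda_0$ and their covariances by $\Sigma_V,\Sigma_\Lambda$. Put

$$
\sigma=\|\Sigma_V^{1/2}\Sigma_\Lambda^{1/2}\|_*,\qquad \Gamma=\mathbb E\,G(V,\Lambda)\ge0 .
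$$

Then (1.3) reads $\chi(\epsilon)=\sup\sigma/(\epsilon+\Gamma)$, with the supremum over test pairs.

**Theorem 3.1.** *For every convex $g$, every benchmark $\bar g$, and every $\epsilon>0$,*

$$
K^*(\epsilon)\ge\frac{\chi(\epsilon)}8-1.\tag{3.1}
$$

*Suppose in addition that $\operatorname{dom}\bar g$ and $\operatorname{dom}g^*$ have nonempty interior and that $\chi(\epsilon_0)\le1$ for some $\epsilon_0>\epsilon$. Let $\ell=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. Then*

$$
K^*(\epsilon)\le1+\sum_{j=0}^{\ell-1}\big(2+3\chi(2^j\epsilon)\big)\le 1+\ell\,\big(2+3\chi(\epsilon)\big),\tag{3.2}
$$

*and MIRLS achieves this bound with suitable step sizes.*

We prove five lemmas. The first three give the upper bound and use the additional assumptions. The last two give the lower bound and do not. The following standard facts will be needed.

**(F1)** For positive semidefinite matrices $P$ and $Q$,

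$$
\inf_{D\succ0}\tfrac12\big(\operatorname{tr}DP+\operatorname{tr}D^{-1}Q\big)=\|P^{1/2}Q^{1/2}\|_* .
$$

See [16]. The inequality "$\ge$" follows from $\|XY\|_*\le\|X\|_F\|Y\|_F$. For definite $P$ and $Q$, equality holds when $DPD=Q$. The semidefinite case follows by adding $tI$ to both matrices and letting $t\to0$.

**(F2)** Given finitely many real-valued convex functions on a convex set, either some point makes all of them negative, or some convex combination of them is nonnegative on the whole set [17, Theorem 21.1].

**(F3)** Let $X$ take finitely many values, and let $\psi_{kj}$ be real functions for $k\le L$ and $j\le r$. There are distributions $\pi_1,\dots,\pi_L$ on the values of $X$, all but at most $r$ of which are point masses, such that

$$
\sum_{k}\mathbb E_{\pi_k}\psi_{kj}=\sum_k\mathbb E\,\psi_{kj}(X)\qquad(j\le r).
$$

This is the Shapley–Folkman argument. The admissible tuples form a nonempty polytope defined by nonnegativity and $L+r$ equations, so a vertex has at most $L+r$ nonzero coordinates.

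For the upper bound, we define the following suprema over test pairs:

$$
\Omega(\delta)=\sup\{\delta\sigma-\Gamma\},\qquad
\Psi_\delta(z,p)=\sup\{\delta\sigma-\Gamma-(v_0-z)^\top(\lambda_0-p)\}.
$$

Both are nondecreasing in $\delta$, and

$$
\Omega(\delta)\le t\iff\delta\,\chi(t)\le1\qquad(t>0).\tag{3.3}
$$

In particular, $\Omega(\delta)\le\epsilon_0$ for $\delta\le1$.

**Lemma 3.2 (Choice of Weights).** *Let $\theta=(1-\delta)\Psi_\delta(z,p)+\delta\,\Omega(\delta)$, where the first term is omitted if $\delta=1$. If $\theta<\infty$, then $E_{\delta,z,p}$ attains its minimum, and the minimum is at most $\theta$.*

*Proof.* Let $\pi$ be a distribution on a finite set $F\subset\operatorname{dom}\bar g\times\operatorname{dom}g^*$. Since $h$ is a function of $v$ plus a function of $\lambda$, its expectation depends only on the marginals of $\pi$. We may therefore compute it with the test pair that has those marginals:

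$$
\mathbb E_\pi h=\frac\delta2\Big(\operatorname{tr}D\Sigma_V+\operatorname{tr}D^{-1}\Sigma_\Lambda+\|\lambda_0-Dv_0-e\|^2_{D^{-1}}\Big)-\Gamma-(1-\delta)(v_0-z)^\top(\lambda_0-p).\tag{3.4}
$$

By (F1),

$$
\inf_{D,e}\mathbb E_\pi h=(1-\delta)\big[\delta\sigma-\Gamma-(v_0-z)^\top(\lambda_0-p)\big]+\delta\,[\delta\sigma-\Gamma]\le\theta .
$$

This holds for every $\pi$. Hence (F2) shows that the set

$$
C(F,t)=\{(D,e):D\succ0,\ h(D,e;v,\lambda)\le\theta+t\ \text{ for all }(v,\lambda)\in F\}
$$

is nonempty for every finite $F$ and every $t>0$.

Both domains have nonempty interior, so we can choose a finite product set $F_0$ whose uniform distribution has $\Sigma_V\succ0$ and $\Sigma_\Lambda\succ0$. By (3.4), $D$, $D^{-1}$, and $e$ are bounded on $C(F_0,1)$, so this set is compact. Its closed subsets $C(F,t)$, with $F\supset F_0$ and $0<t\le1$, have the finite intersection property. Any point in their intersection satisfies $E_{\delta,z,p}\le\theta$.

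Finally, $E_{\delta,z,p}$ is lower semicontinuous and its sublevel set at $\theta$ lies in $C(F_0,1)$. Thus the minimum is attained. ∎

**Lemma 3.3 (Effect of One Solve).** *Let $D\succ0$, and let $\hat z,\hat p$ be any vectors with $\hat p=D\hat z+e$. Put $z^+=(1-\delta)z+\delta\hat z$ and $p^+=(1-\delta)p+\delta\hat p$. Then*

$$
\Psi_\delta(z^+,p^+)\le E_{\delta,z,p}(D,e)+\delta(1-\delta)(\hat z-z)^\top(\hat p-p).
$$

*Proof.* Since $\lambda-Dv-e=(\lambda-\hat p)-D(v-\hat z)$, we have

$$
\tfrac12\|\lambda-Dv-e\|_{D^{-1}}^2=\tfrac12\|v-\hat z\|_D^2+\tfrac12\|\lambda-\hat p\|_{D^{-1}}^2-(v-\hat z)^\top(\lambda-\hat p).
$$

Expanding the products also gives

$$
(1-\delta)(v-z)^\top(\lambda-p)+\delta(v-\hat z)^\top(\lambda-\hat p)=(v-z^+)^\top(\lambda-p^+)+\delta(1-\delta)(\hat z-z)^\top(\hat p-p).
$$

Substituting both identities into (2.1), we obtain

$$
h+\delta(1-\delta)(\hat z-z)^\top(\hat p-p)=\frac\delta2\Big(\|v-\hat z\|_D^2+\|\lambda-\hat p\|^2_{D^{-1}}\Big)-G(v,\lambda)-(v-z^+)^\top(\lambda-p^+).
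$$

Now average over a test pair. The first term on the right has expectation at least $\frac\delta2(\operatorname{tr}D\Sigma_V+\operatorname{tr}D^{-1}\Sigma_\Lambda)$, which is at least $\delta\sigma$ by (F1). Bounding $h$ by $E_{\delta,z,p}(D,e)$ and taking the supremum over test pairs proves the claim. ∎

Lemma 3.3 places no restriction on the size of $\hat z$. This is why MIRLS needs neither a trust region nor a line search.

**Lemma 3.4 (Error Recursion).** *Algorithm 1 is well defined. Let $S_i=\sum_kw_k\Psi_{\delta_i}(J_kx_i+b_k,\,p_k)$, evaluated after iteration $i$, and let $S_0=0$. For $i\ge1$,*

$$
f(x_i)-\inf\bar f\le S_i\le(1-\delta_i)S_{i-1}+\delta_i\,\Omega(\delta_i).\tag{3.5}
$$

*Proof.* Equation (2.2) says that $\sum_kw_kJ_k^\top(\hat p_k-c_k)=0$. Since $\delta_1=1$, it follows that

$$
\sum_kw_kJ_k^\top(p_k-c_k)=0\tag{3.6}
$$

after every iteration. From the second iteration on, we therefore have

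$$
\sum_kw_k(\hat z_k-z_k)^\top(\hat p_k-p_k)=(\hat x-x)^\top\sum_kw_kJ_k^\top(\hat p_k-p_k)=0 .
$$

In the first iteration, the cross term in Lemma 3.3 has coefficient zero. Summing Lemmas 3.2 and 3.3 over $k$ and using $\Psi_{\delta_i}\le\Psi_{\delta_{i-1}}$ gives the second inequality in (3.5). By induction all the potentials are finite, so Lemma 3.2 applies in every iteration.

For the first inequality, let $\bar f(x^*)<\infty$, $z_k^*=J_kx^*+b_k$, and $z_k=J_kx_i+b_k$. The constant test pair with $V=z_k^*$ and $\Lambda\in\partial g(z_k)$ gives

$$
\Psi_{\delta_i}(z_k,p_k)\ge g(z_k)-\bar g(z_k^*)-p_k^\top J_k(x_i-x^*).
$$

By (3.6), the weighted sum of the right-hand sides is $f(x_i)-\bar f(x^*)$. ∎

For the lower bound, we convert an arbitrary test pair into a hard instance. The instance is a chain, and each query uncovers only one of its links.

**Lemma 3.5 (One Link).** *Fix a test pair with $\sigma>0$ and an integer $q$. There is an integer $L$ with the following property. For every $D=\operatorname{blkdiag}(D_1,\dots,D_{2L})\succeq0$ and any $q$ vectors in $(\mathbb R^m)^{2L}$, there are $s,d,u\in(\mathbb R^m)^{2L}$, each orthogonal to those vectors, such that*

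$$
d^\top Ds=0,\qquad u^\top d=-u^\top s=\frac{L\sigma}4,\tag{3.7}
$$

$$
\sum_{k}\bar g(v_0+s_k+d_k)\le2L\,\mathbb E\bar g(V),\qquad\sum_{k}g^*(\lambda_0+u_k)\le2L\,\mathbb Eg^*(\Lambda).\tag{3.8}
$$

*Proof.* Let $\alpha_k=\operatorname{tr}D_k\Sigma_V$, and let $\alpha$ be a median of these numbers. Split the indices into sets $I_+$ and $I_-$ of size $L$, with $\alpha_k\ge\alpha$ on $I_+$ and $\alpha_k\le\alpha$ on $I_-$.

*The primal vector.* Apply (F3) to $V$ on $I_+$. Put $a_k=\mathbb E_{\pi_k}V-v_0$ on $I_+$ and $a_k=0$ on $I_-$. We preserve at most $q+2$ sums:

- the inner products of $a$ with the given vectors, which equal zero;
- $\sum_k\mathbb E_{\pi_k}\bar g(V)=L\,\mathbb E\bar g(V)$;
- if $\alpha>0$, the sum $\sum_k\mathbb E_{\pi_k}\|V-v_0\|_{D_k}^2/\alpha_k=L$.

Let $\mu$ be the smallest probability of a value of $V$. Each term of the last sum is at most $1/\mu$. Keeping only the point masses, we find

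$$
a^\top Da\ge\alpha\big(L-(q+2)/\mu\big)\ge\alpha L/2
$$

for large $L$. This also holds when $\alpha=0$. Jensen's inequality, applied on both $I_+$ and $I_-$, gives $\sum_k\bar g(v_0+a_k)\le2L\,\mathbb E\bar g(V)$.

*The dual vector.* By the singular value decomposition, some orthogonal matrix $O$ satisfies $\operatorname{tr}(O\Sigma_\Lambda^{1/2}\Sigma_V^{1/2})=\sigma$. For $T=\Sigma_V^{1/2}O(\Sigma_\Lambda^{1/2})^+$, we then have

$$
T\Sigma_\Lambda T^\top\preceq\Sigma_V,\qquad\operatorname{tr}T\Sigma_\Lambda=\sigma .
$$

Write $\tilde\Lambda=\Lambda-\lambda_0$ and apply (F3) to $\Lambda$ on $I_-$. Put $u_k=\mathbb E_{\pi_k}\tilde\Lambda$ on $I_-$, $u_k=0$ on $I_+$, and $y_k=Tu_k$. We preserve $2q+3$ sums:

- the inner products of $u$ and $y$ with the given vectors, which equal zero;
- $\sum_k\mathbb E_{\pi_k}g^*(\Lambda)=L\,\mathbb Eg^*(\Lambda)$;
- $\sum_k\mathbb E_{\pi_k}\|T\tilde\Lambda\|_{D_k}^2=\sum_{k\in I_-}\operatorname{tr}D_kT\Sigma_\Lambda T^\top\le\alpha L$;
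- $\sum_k\mathbb E_{\pi_k}\tilde\Lambda^\top T\tilde\Lambda=L\sigma$.

Jensen's inequality gives the second bound in (3.8), as well as $y^\top Dy\le\alpha L$. At most $2q+3$ of the $\pi_k$ are not point masses, so

$$
u^\top y\ge L\sigma-2(2q+3)\|T\|_2\max\|\tilde\Lambda\|_2^2\ge\tfrac34L\sigma
$$

for large $L$. Both requirements on $L$ depend only on $q$ and the test pair.

*The splitting.* Multiply $y$ by a factor in $(0,2/3]$ so that $u^\top y=L\sigma/2$. Then $y^\top Dy\le\frac49\alpha L\le a^\top Da$. Hence some $\gamma\in[0,1]$ satisfies $y^\top Dy=(1-\gamma^2)\,a^\top Da$. Set

$$
d=\tfrac12\big((1+\gamma)a+y\big),\qquad s=\tfrac12\big((1-\gamma)a-y\big).
$$

The vector $a$ is supported on $I_+$, while $u$ and $y$ are supported on $I_-$. Thus $a^\top Dy=a^\top u=0$, which gives (3.7). Since $s+d=a$, the first bound in (3.8) holds as well. ∎

**Lemma 3.6 (Hard Instance).** *Fix a deterministic method that makes $K$ queries and a test pair with $\sigma>0$. There is an instance of (1.1), bounded below, on which the output $x$ satisfies*

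$$
f(x)-\inf\bar f\ge\frac{\sigma}{8(K+1)}-\Gamma .
$$

*Proof.* Take $L$ from Lemma 3.5 with $q=K+2$. Set $n=K+1$, $N=2Ln$, $w_k=1/N$, and $c_k=\lambda_0$. Since $\lambda_0\in\operatorname{dom}g^*$, the objective is bounded below for every choice of the $J_k$ and $b_k$.

We stack vectors in $(\mathbb R^m)^N$ and write $J$ for the stacked model. Let $\mathbf v$ and $\mathbf c$ consist of $N$ copies of $v_0$ and $\lambda_0$, respectively. Divide the $N$ indices into $n$ groups of size $2L$. On group $i$ we construct a link $(s^i,d^i,u^i)$ by Lemma 3.5 and extend it by zero.

*Construction.* Choose the first link with $D=0$, orthogonal to $\mathbf v$ and $\mathbf c$. Give the method the offset $b=\mathbf v+d^1$.

When the method makes its $i$th query $(D^i,r^i)$, choose link $i+1$ using the restriction of $D^i$ to group $i+1$. Make this link orthogonal to $\mathbf v,\mathbf c,r^1,\dots,r^i$. Define the $i$th column of $J$ by

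$$
\varphi^i=s^i+d^{i+1},
$$

and answer as if the model were $[\varphi^1,\dots,\varphi^i,0,\dots,0]$.

Once the method outputs $x$, choose $\zeta\in\{-1,1\}$ with $\zeta x_n\le0$, where $x_n$ is the last coordinate of $x$. Set $\varphi^n=\zeta s^n$.

*Consistency.* Let $j\le i<j'$. By construction, $\varphi^{j'}$ is orthogonal to $r^i$. It is also orthogonal to $D^i\varphi^j$. Indeed, their supports are disjoint unless $j=i$ and $j'=i+1$. In that case their inner product is $\pm(d^{i+1})^\top D^is^{i+1}$, which vanishes by (3.7).

Consequently, $J^\top r^i$ lies in the span of the first $i$ coordinate vectors, and $J^\top D^iJ$ maps this span into itself. The $i$th answer is therefore exactly the answer for the final matrix $J$. Since the method is deterministic, it outputs $x$ on the final instance.

*Error.* Let $u=\sum_iu^i$ and $z=Jx+b$. By (3.7), $u^\top\varphi^i=0$ for $i\le K$. Hence

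$$
u^\top z=\frac{L\sigma}4(1-\zeta x_n)\ge\frac{L\sigma}4 .
$$

The Fenchel–Young inequality at the points $\lambda_0+u_k$, together with (3.8), gives

$$
Nf(x)-\mathbf c^\top b=\sum_k\big[g(z_k)-\lambda_0^\top z_k\big]\ge u^\top z-\sum_kg^*(\lambda_0+u_k)\ge\frac{L\sigma}4-N\,\mathbb Eg^*(\Lambda).
$$

For $x^*=(1,\dots,1,\zeta)^\top$, we have $Jx^*+b=\mathbf v+\sum_i(s^i+d^i)$. All links are orthogonal to $\mathbf c$, so (3.8) gives

$$
N\bar f(x^*)-\mathbf c^\top b\le N\,\mathbb E\bar g(V)-Nv_0^\top\lambda_0 .
$$

Subtracting and dividing by $N=2L(K+1)$ finishes the proof. ∎

We can now assemble the two bounds.

*Proof of Theorem 3.1.* Suppose that $K$ queries always suffice. Lemma 3.6 gives $\sigma\le8(K+1)(\epsilon+\Gamma)$ for every test pair, which is (3.1).

For (3.2), note that $\chi$ is nonincreasing and that $\chi(t/2)\le2\chi(t)$. In particular, $\chi$ is finite. The first iteration of MIRLS gives $S_1\le\Omega(1)\le\epsilon_0\le2^\ell\epsilon$.

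We then run stages $j=\ell-1,\dots,0$. In stage $j$, put $t=2^j\epsilon$ and use the step size

$$
\delta=1/\max\{1,2\chi(t)\}.
$$

These step sizes are nonincreasing from stage to stage, and (3.3) gives $\Omega(\delta)\le t/2$. Within the stage, (3.5) therefore implies

$$
S_i-t/2\le(1-\delta)(S_{i-1}-t/2).
$$

If the stage starts with $S\le2t$, it reaches $S\le t$ after $\lceil(\log 3)/\delta\rceil\le2+3\chi(t)$ iterations. After stage $0$, the iterate is an $\epsilon$-solution by (3.5). ∎

## 4. Applications

Theorem 3.1 reduces questions about algorithms to inequalities between $\sigma$ and $\Gamma$. We begin with an estimate that also supplies explicit step sizes.

**Lemma 4.1 (Inverse-Square Rate).** *Suppose that both domains have nonempty interior and that $\sigma^2\le4B\,\Gamma$ for all test pairs, with $B>0$. Then MIRLS with $\delta_i=3/(i+2)$ satisfies*

$$
f(x_K)-\inf\bar f\le\frac{27B}{(K+1)(K+2)}\qquad(K\ge1).
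$$

*One may take $B=mM/4$ if $|(v-v')^\top(\lambda-\lambda')|\le M$ for all $v,v'\in\operatorname{dom}\bar g$ and $\lambda,\lambda'\in\operatorname{dom}g^*$.*

*Proof.* We have $\Omega(\delta)\le\sup_\sigma\{\delta\sigma-\sigma^2/(4B)\}=B\delta^2$, so Lemma 3.4 applies. It gives

$$
i(i+1)(i+2)S_i\le(i-1)i(i+1)S_{i-1}+27B .
$$

Summing over $i\le K$ proves the rate.

For the last statement, note that $G$ and $M+(V-v_0)^\top(\Lambda-\lambda_0)$ are both nonnegative. By independence,

$$
0\le\mathbb E\Big[G(V,\Lambda)\big(M+(V-v_0)^\top(\Lambda-\lambda_0)\big)\Big]=M\Gamma-\operatorname{tr}\Sigma_V\Sigma_\Lambda .
$$

Hence $\sigma^2\le m\|\Sigma_V^{1/2}\Sigma_\Lambda^{1/2}\|_F^2=m\operatorname{tr}\Sigma_V\Sigma_\Lambda\le mM\Gamma$. ∎

### 4.1 Example 1: Log-Sum-Exp with Bounded Logits

**Corollary 4.2.** *Let $g=g_\eta$ with $\eta\ge0$, and let $\bar g$ be its restriction to $[-R,R]^m$. MIRLS with $\delta_i=3/(i+2)$ has error at most $27mR/((K+1)(K+2))$ after $K$ solves. If $m\eta e^{-R/(2\eta)}\le\epsilon\le R/4$, where the left side is zero for $\eta=0$, then*

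$$
\frac1{112}\sqrt{\frac{mR}\epsilon}-1\le K^*(\epsilon)\le6\sqrt{\frac{mR}\epsilon}.
$$

*Proof.* The domain of $g_\eta^*$ is the simplex $\{\lambda\ge0:\sum_j\lambda_j\le1\}$. Lemma 4.1 applies with $M=4R$ and gives the upper bounds.

For the lower bound, put $\alpha=2\epsilon/R\le1/2$. Let $\Lambda$ equal each unit vector with probability $\alpha/m$ and equal zero otherwise. Then $g_\eta^*(\Lambda)=0$ and

$$
\Sigma_\Lambda\succeq\frac{\alpha(1-\alpha)}mI\succeq\frac\epsilon{mR}I .
$$

Let the coordinates of $V$ be independent and uniform on $\{-R,-R/2\}$, so that $\Sigma_V=(R/4)^2I$. It follows that

$$
\sigma\ge\tfrac14\sqrt{mR\epsilon},\qquad\Gamma\le m\eta e^{-R/(2\eta)}+\tfrac34R\alpha\le\tfrac52\epsilon .
$$

Thus $\chi(\epsilon)\ge\frac1{14}\sqrt{mR/\epsilon}$, and (3.1) completes the proof. ∎

The upper bound improves the fixed-weight guarantee $R\sqrt{m/(\eta\epsilon)}$ by a factor $\sqrt{R/\eta}$, and it does not deteriorate as $\eta\to0$.

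The lower bound shows that smoothness gives no advantage in the stated range. For binary logistic regression with $R\ge2$ and $\epsilon=e^{-R/2}$, every deterministic method needs at least a constant times $e^{R/4}$ solves. Hence no modification of the Hessian blocks yields a bound polynomial in $R$ and $\log(1/\epsilon)$ that is independent of the problem size.

**Implementation.** Step 1 of Algorithm 1 may be expensive for large $m$, but auxiliary variables avoid this cost. Let $\phi(t)=\eta e^{t/\eta}$ for $t\le0$ and $\phi(t)=\eta+t$ for $t\ge0$. For $\eta=0$, let $\phi(t)=\max\{t,0\}$. With $z_0=0$,

$$
g_\eta(z)=\min_t\Big\{t-\eta+\sum_{j=0}^m\phi(z_j-t)\Big\},
$$

and $t=g_\eta(z)$ is a minimizer.

Introduce one variable $t_k$ for each $k$ and set $c_{k0}=1-\sum_{j\ge1}c_{kj}$. This produces an instance of (1.1) with scalar loss $\phi$, scalar models $z_{kj}-t_k$, and weights $w_k/(m+1)$. Its objective $F$ satisfies $f(x)=(m+1)\min_tF(x,t)-\eta$.

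If $z\in[-R,R]^m$, then every $z_j-g_\eta(z)$ lies within $2R$ of $-g_\eta(0)$. We take the restriction of $\phi$ to this interval as the benchmark. Lemma 4.1, with block size one and $M=4R$, bounds the error in $f$ by

$$
\frac{27(m+1)R}{(K+1)(K+2)} .
$$

Step 1 now consists of convex problems in two variables. Evaluating each objective requires two one-dimensional maximizations. If $\omega_0$ and $\omega=(\omega_1,\dots,\omega_m)^\top$ are the scalar weights for one data point, eliminating $t_k$ from (2.2) leaves the block

$$
D_k=\operatorname{diag}(\omega)-\frac{\omega\omega^\top}{\omega_0+\omega_1+\dots+\omega_m}.
$$

This block is diagonal plus rank one. Products with the system matrix therefore cost the same as in LSEMINK.

### 4.2 Example 2: Log-Sum-Exp in the Row-Space Norm

The benefit of reweighting essentially disappears when the logits are controlled only in mean square.

**Corollary 4.3.** *Let $g=g_1$, $\bar g=g+\frac\beta2\|\cdot\|_2^2$ with $\beta>0$, and $0<\epsilon\le1$. Then*

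$$
\frac{1}{8\,(3+2\log(m+1))\sqrt\beta}-1\le K^*(\epsilon)\le2+\frac2{\sqrt\beta},
$$

*and the upper bound is achieved with $D_k=I$ in every query.*

*Proof.* Let $\Lambda$ equal zero or the first unit vector with equal probabilities. Let $V$ equal $\pm U$ times that unit vector, with probability $1/(2\beta U^2)$ each, and zero otherwise. Then $\sigma=1/(2\sqrt\beta)$, and $\Gamma\to\log(m+1)+1/2$ as $U\to\infty$. Now (3.1) gives the lower bound.

For the upper bound, put $\|x\|_J^2=\sum_kw_k\|J_kx\|_2^2$. Use one query to find a minimizer $x_0$ of $\sum_kw_k\|J_kx+b_k\|_2^2$. On the row space of the model, $f$ is $1$-smooth in $\|\cdot\|_J$, and each gradient in this norm costs one query. After $K$ gradients, Nesterov's method [3, Theorem 2] returns $x$ with

$$
f(x)\le f(x^*)+\frac{2\|x^*-x_0\|_J^2}{K(K+1)}\qquad\text{for every }x^* .
$$

By orthogonality, $\|x^*-x_0\|_J^2\le\sum_kw_k\|J_kx^*+b_k\|_2^2$. Hence $K=\lceil2/\sqrt\beta\rceil$ suffices. ∎

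### 4.3 Example 3: Linear Matrix Inequalities

Identify $\mathbb R^m$ with the symmetric $\nu\times\nu$ matrices under the inner product $\tau(XY)$, where $\tau=\frac1\nu\operatorname{tr}$. Write $Z=Z_+-Z_-$ for the decomposition into positive and negative parts. The loss $g(Z)=\tau(Z_+)$ is the average violation of the constraint $Z\preceq0$.

**Corollary 4.4.** *Let $\bar g$ be the restriction of this loss to $\|Z\|_2\le R$. For every $\nu$ and $0<\epsilon\le R/4$,*

$$
\frac1{112}\sqrt{R/\epsilon}-1\le K^*(\epsilon)\le3\sqrt{R/\epsilon}.
$$

*Proof.* The conjugate $g^*$ is the indicator function of $\{0\preceq\Lambda\preceq I\}$. For a test pair, define the $\nu\times\nu$ matrices $P=\mathbb E(V-v_0)^2$ and $Q=\mathbb E(\Lambda-\lambda_0)^2$. They satisfy

$$
P\preceq\mathbb EV^2\preceq R\,\mathbb E(V_++V_-),\qquad Q\preceq\lambda_0-\lambda_0^2 .
$$

In particular, $Q\preceq\lambda_0$ and $Q\preceq I-\lambda_0$. Therefore

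$$
\Gamma=\tau\big((\mathbb EV_+)(I-\lambda_0)\big)+\tau\big((\mathbb EV_-)\lambda_0\big)\ge\tau(PQ)/R .
$$

For a $\nu\times\nu$ matrix $W\succ0$, consider the positive definite operator $D(X)=\frac12(WX+XW)$. It satisfies $\|X\|_D^2=\tau(WX^2)$ and $\|X\|_{D^{-1}}^2\le\tau(W^{-1}X^2)$. The latter follows by diagonalizing $W$ and using $2/(a+b)\le(1/a+1/b)/2$. Applying (F1) twice gives

$$
\sigma\le\inf_{W\succ0}\tfrac12\tau(WP+W^{-1}Q)=\tfrac1\nu\|P^{1/2}Q^{1/2}\|_*\le\sqrt{\tau(PQ)} .
$$

Thus $\sigma^2\le R\,\Gamma$, and Lemma 4.1 with $B=R/4$ gives the upper bound. For the lower bound, multiply the test pair from Corollary 4.2, with $m=1$ and $\eta=0$, by the identity matrix. ∎

This applies even when $N=1$. If an affine matrix function $Z(x)$ takes a value between $-RI$ and $0$, then $O(\sqrt{R/\epsilon})$ linear systems produce a point with average violation at most $\epsilon$. The standard guarantees are $O(R/\epsilon)$ for smoothing [3] and $\tilde O(\sqrt\nu)$ for interior-point methods [9]. Here we count only linear systems and do not bound the cost of Step 1.

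### 4.4 Example 4: Power Losses

Every exponent between $0$ and $1/2$ occurs for some loss.

**Corollary 4.5.** *Fix $1<p<2$, let $g(z)=|z|^p/p$, and let $\bar g$ be its restriction to $[-1,1]$. Then $K^*(\epsilon)=\Theta(\epsilon^{1/2-1/p})$ as $\epsilon\to0$.*

*Proof.* Let $q=p/(p-1)>2$. The function $\bar g$ is strongly convex, and $g^*(\lambda)=|\lambda|^q/q$ is uniformly convex of degree $q$. Since $G(v_0,\lambda_0)\ge0$, there is a constant $c_p>0$ such that

$$
\Gamma\ge[\mathbb E\bar g(V)-\bar g(v_0)]+[\mathbb Eg^*(\Lambda)-g^*(\lambda_0)]\ge c_p\big(\Sigma_V+\Sigma_\Lambda^{q/2}\big).
$$

Hence $\sigma=O(\Gamma^{1/2+1/q})$, and $\chi(\epsilon)=O(\epsilon^{1/q-1/2})$ uniformly in $\epsilon>0$.

Conversely, for $\epsilon\le1$, let $V=\pm1$ with probability $\epsilon/2$ each and zero otherwise. Let $\Lambda=\pm\epsilon^{1/q}$ with equal probabilities. Then $\Gamma=\epsilon$ and $\sigma=\epsilon^{1/2+1/q}$. Thus $\chi(\epsilon)=\Theta(\epsilon^{1/2-1/p})$. The values of $\chi$ in (3.2) are bounded by a geometric series, so the two bounds of Theorem 3.1 match. ∎

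## 5. Conclusion

The index $\chi$ determines, within a logarithmic factor, how many weighted least-squares solves a convex loss requires when the problem size is unrestricted. MIRLS achieves this complexity by choosing its weights through a separate minimax problem for each data point. For log-sum-exp, the result identifies when reweighting helps. With bounded logits it gives the optimal rate $mR/K^2$ however small the smoothing parameter is. With mean-square control alone, the fixed row-space matrix is already essentially optimal.

These are worst-case statements about exact linear solves, and we have not tested MIRLS numerically. The lower bound concerns deterministic methods that access the model through the queries of Section 3. It remains open whether $\chi$ also governs randomized methods, and how the index should be refined for a prescribed $N$ or $n$.
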